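# Where Expected Improvement Samples under Unknown Constraints: An Exact Limit Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizing an expensive function under unknown constraints requires a rule for placing evaluations. The Neural-CBO rule maximizes Expected Improvement (EI) over the points that pass a Lower Confidence Bound (LCB) test. It measures improvement against the best prediction at any past query, feasible or not. We ask where this rule spends its budget, and answer exactly in the kernel regime, in every dimension. Suppose the constraints exclude the unconstrained minimum and the confidence parameter grows moderately. Then the empirical distribution of the queries converges to a density on the feasible set proportional to $(f-\min f)^{-p}$. Here $p=2d$ for the ReLU Neural Tangent Kernel (NTK) on a patch of $\mathbb S^{d-1}$, and $p=2+n/\nu$ for a Matérn-$\nu$ kernel in dimension $n$. Regret is therefore linear, with an explicit slope. We also find the critical growth rate at which the limit enters the infeasible region, the leading constant of the maximum information gain, and a change of incumbent that restores sublinear regret.

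## 1 INTRODUCTION

Bayesian optimization selects costly evaluations by maximizing an acquisition function. EI scores a point by its expected gain over a reference value, the *incumbent*. Under unknown constraints, the usual incumbent is the best feasible value [Schonlau et al., 1998, Gardner et al., 2014], which is awkward to identify from noisy data [Letham et al., 2019]. Optimistic methods need no incumbent: they search among the points whose constraint LCBs are nonpositive [Xu et al., 2023].

Neural-CBO [Phan-Trong et al., 2025] combines the two ideas. Its candidates must pass the LCB test, but its incumbent need not. The rule can therefore chase a value that no feasible point attains. Where do its queries go?

Exact allocations are known in simpler models. For finitely many independent arms, Ryzhov [2016] derived the limiting sampling ratios of EI, which involve inverse squared gaps. Balancing gap against standard deviation also underlies the one-dimensional analyses of Calvin and Žilinskas [1999, 2005]. Wynn [1970] showed that variance maximization converges to a D-optimal design in finite-dimensional regression.

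For kernels in several dimensions, the results we know are coarser. They give density of the queries or consistency [Vazquez and Bect, 2010, Bect et al., 2019], or uniformity of noiseless greedy designs up to constants [Wenzel et al., 2021]. Wang et al. [2025] compare incumbents for unconstrained EI, and conjecture that an over-optimistic one explores too much. The maximum information gain is known up to constant factors for Matérn kernels [Janz et al., 2026]; for the NTK, see Kassraie and Krause [2022]. Such estimates do not determine a limiting distribution.

Our contributions are as follows.

- We obtain the limiting query distribution of the EI–LCB rule, including its transition at a critical confidence parameter. To our knowledge, this is the first exact allocation law for EI with a correlated prior in dimension above one.
- We determine the leading constant of the maximum information gain.
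- We show that, when the constraints bind, no confidence parameter increasing to infinity makes both regret and violation sublinear. Changing the incumbent does.

## 2 PROBLEM SETTING

Let $\mathcal D=[0,1]^n$. We minimize a continuous function $f$ subject to continuous constraints $c_i\le0$, $i=1,\dots,K$. Each query returns a possibly noisy value of all $K+1$ functions. Write

$$c=\max_ic_i,\qquad f^*=\min_{c\le0}f,\qquad w=f-\min_{\mathcal D}f.$$

Thus $w$ is the gap to the *unconstrained* minimum. A *cube* is a closed axis-parallel cube in $\mathcal D$. The constant $C$ may change between lines.

## 3 THE EI–LCB RULE IN THE KERNEL REGIME

We replace each network by the kernel regressor it is meant to approximate. The network approximation term $\mathcal E(m)$ of Neural-CBO is accordingly zero.

### 3.1 THE SURROGATE FOR AN ARBITRARY FUNCTION

Let $k$ be a kernel with reproducing kernel Hilbert space (RKHS) $\mathcal H$ on $\mathcal D$. Let $\mathbf H_t$ be the Gram matrix of the first $t$ queries, and $\mathbf k_t(x)=(k(x,x_j))_{j\le t}$. For $g\in\{f,c_1,\dots,c_K\}$ with observations $\mathbf y_{g,t}$, put

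$$\mu_{g,t}(x)=\mathbf k_t(x)^\top(\mathbf I+\mathbf H_t)^{-1}\mathbf y_{g,t},\qquad \sigma_t^2(x)=k(x,x)-\mathbf k_t(x)^\top(\mathbf I+\mathbf H_t)^{-1}\mathbf k_t(x).$$

We use the standard variational formula

$$\sigma_t^2(x)=\sup_{0\ne u\in\mathcal H}\frac{u(x)^2}{E_t(u)},\qquad E_t(u)=\|u\|_{\mathcal H}^2+\sum_{j\le t}u(x_j)^2.\tag{1}$$

### 3.2 NEURAL TANGENT AND MATÉRN KERNELS

Fix $\nu>0$ and set

$$s=\nu+\frac n2,\qquad\theta=\frac n{2\nu+n},\qquad p=\frac2{1-\theta}=2+\frac n\nu.$$

Our kernel assumption says that $k$ has a local spectral density decaying like $|\omega|^{-2s}$.

**Assumption 3.1.** The kernel $k$ is continuous and positive semidefinite on an open set $\Omega\supset\mathcal D$, and its RKHS there contains $C_c^\infty(\Omega)$. Its integral operator $\mathcal K$ is a classical pseudodifferential operator of order $-2s$, with principal symbol $a(x,\omega)>0$.

The symbol is homogeneous of degree $-2s$ in $\omega$. It defines a reference measure $\mathfrak m$ by

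$$\kappa(x)=(2\pi)^{-n}\int_{\mathbb R^n}\frac{a(x,\omega)}{1+a(x,\omega)}\,d\omega,\qquad\mathfrak m(dx)=\kappa(x)^{p/2}dx.$$

Rescaling $\omega$, and then integrating in $r$, gives

$$(2\pi)^{-n}\!\int\frac{a}{1+ra}\,d\omega=\kappa r^{\theta-1},\qquad(2\pi)^{-n}\!\int\log(1+ra)\,d\omega=\frac{\kappa r^\theta}{\theta}\qquad(r>0).\tag{2}$$

**Matérn kernels.** The full symbol is the spectral density. The assumption holds, and $\mathfrak m$ is a multiple of Lebesgue measure.

**ReLU NTK.** Map $x$ to $(x,1)/\sqrt{1+|x|^2}\in\mathbb S^{d-1}$, where $d=n+1$. Let $\vartheta_0$ be the angle between two inputs, and define

$$\pi\cos\vartheta_{l+1}=\sin\vartheta_l+(\pi-\vartheta_l)\cos\vartheta_l.$$

The NTK of the Neural-CBO network with $L$ hidden layers is a positive multiple of

$$F(\vartheta_0)=\sum_{l=0}^{L-1}\cos\vartheta_l\prod_{j=l}^{L-1}(1-\vartheta_j/\pi).$$

The function $F$ is smooth on $[0,\pi)$, with $F'(0)<0$. Near the diagonal the kernel thus expands in homogeneous terms, and the first singular term is a negative multiple of the distance. So $\mathcal K$ is classical of order $-n-1$ with positive principal symbol [Taylor, 2011, Chapter 7].

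By the Schur product theorem, $F$ dominates a positive multiple of $(\pi-\vartheta_0)\cos\vartheta_0$ as a kernel. The even-degree eigenvalues of the latter are positive and decay polynomially [Basri et al., 2019]. Hence the RKHS contains all smooth even functions on the sphere, and therefore $C_c^\infty(\Omega)$.

The assumption holds with $\nu=1/2$ and $p=2d$. By isotropy, $\mathfrak m$ is a multiple of surface measure.

### 3.3 MAXIMUM INFORMATION GAIN

Let $\gamma_T=\frac12\max_{x_1,\dots,x_T}\log\det(\mathbf I+\mathbf H_T)$.

**Theorem 3.2.** *Under Assumption 3.1,*

$$\gamma_T=(1+o(1))\,\frac{\mathfrak m(\mathcal D)^{1-\theta}}{2\theta}\,T^\theta.$$

### 3.4 THE ALGORITHM

We write the rule for minimization. Let $\rho(u,v)=u\Phi(u/v)+v\phi(u/v)$, where $\Phi$ and $\phi$ are the standard normal distribution function and density. Fix confidence parameters $0<\beta_t\uparrow\infty$.

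**Algorithm 1.** After any nonempty finite initial design, repeat:

1. Set the incumbent $\xi_t=\min_{j\le t}\mu_{f,t}(x_j)$.
2. Form the admissible set $A_t=\{x:\mu_{c_i,t}(x)\le\beta_t\sigma_t(x)\text{ for all }i\}$.
3. Query a maximizer $x_{t+1}$ of $\mathrm{EI}_t(x)=\rho(\xi_t-\mu_{f,t}(x),\sigma_t(x))$ over $A_t$. If $A_t$ is empty, query any point.

## 4 THEORETICAL ANALYSIS

### 4.1 METRICS

Let $N_T=\sum_{t\le T}\delta_{x_t}$. The cumulative positive regret and violations are

$$R_T^+=\int[f-f^*]^+dN_T,\qquad V_{i,T}=\int[c_i]^+dN_T.$$

A weak limit of $N_T/T$ determines the slopes of all of them.

### 4.2 DETAILED ASSUMPTIONS AND MAIN RESULTS

**Assumption 4.1 (binding constraints).** Some point has $c<0$, and $f^*>\min_{\mathcal D}f$. The set $\{c=0\}$ and every level set of $f$ have volume zero.

**Assumption 4.2 (consistent predictions).** Each $\mu_{g,t}$ converges uniformly on $\mathcal D$. If $\max_{\mathcal D}\sigma_t\to0$, its limit is $g$.

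The main theorem is pathwise. Apart from continuity, it uses no other property of the predictions.

**Proposition 4.3.** *Under Assumption 3.1, Assumption 4.2 holds in each of these models.*

*(a) Almost surely, if $f,c_1,\dots,c_K$ are independent draws from $\mathrm{GP}(0,k)$ and the noises are independent $\mathcal N(0,1)$. The volume conditions of Assumption 4.1 then hold almost surely too.*

*(b) Always, if the functions lie in $\mathcal H$ and there is no noise.*

*(c) With probability at least $1-\delta$, if the functions lie in $\mathcal H$ and satisfy Assumption 4.1, the noise is conditionally sub-Gaussian, $\nu>n/2$, and $\beta_t\asymp\sqrt{\gamma_t}$. Here the first $t_0$ queries maximize the variance, with $t_0$ sufficiently large in terms of $\delta$ and the instance.*

**Theorem 4.4.** *Consider a run of Algorithm 1 satisfying Assumptions 3.1, 4.1 and 4.2.*

*(i) For every choice of $\beta_t\uparrow\infty$,*

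$$\liminf_{T\to\infty}\frac{R_T^++\sum_iV_{i,T}}T>0.$$

*(ii) If $\beta_tt^{-1/p}\to b\in[0,\infty)$, then $N_T/T$ converges weakly to $\Pi=q_{\Lambda^*}\mathfrak m$. Here*

$$q_\Lambda(x)=\begin{cases}\Lambda\,w(x)^{-p},&c(x)\le0,\\ \min\{\Lambda\,w(x)^{-p},\ b^pc(x)^{-p}\},&c(x)>0,\end{cases}$$

*and $\Lambda^*$ is the unique value giving total mass one. In particular, when $b=0$, all violations are $o(T)$ and*

$$\frac{R_T^+}T\longrightarrow\frac{\int_{c\le0}(f-f^*)\,w^{-p}\,d\mathfrak m}{\int_{c\le0}w^{-p}\,d\mathfrak m}>0.$$

*(iii) Suppose $\beta_tt^{-1/p}\to\infty$ and $f$ is Hölder of some order $\alpha\in(n/p,1]$. Then every limit point of $N_T/T$ is supported on the unconstrained minimizers, which are all infeasible.*

**Remark 4.5.** Phan-Trong et al. take $\beta_t\sim R\sqrt{\gamma_t}$, where $R$ is the noise parameter, and state bounds of order $\gamma_T\sqrt T$. By Theorem 3.2, this choice gives the following regimes.

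| Smoothness | $\gamma_T\sqrt T$ | Behavior under Theorem 4.4 |
|---|---|---|
| $\nu>n/2$ | sublinear | $b=0$: linear regret |
| $\nu=n/2$, e.g. ReLU with $d=2$ | linear | $0<b<\infty$: linear regret and violation |
| $\nu<n/2$, e.g. ReLU with $d\ge3$ | superlinear | case (iii): linear violation |

For ReLU, the Hölder condition is automatic in models (a) and (b), because $n/p<1/2$. In the first row, where a regret bound of order $\gamma_T\sqrt T$ would be informative, the rule does not satisfy it. The lemmas behind that bound come from unconstrained EI [Tran-The et al., 2022], where no query is better than $f^*$.

**Remark 4.6.** Unconstrained EI is often run with a margin $\zeta>0$, using $\xi_t-\zeta$ as its incumbent. The proof of (ii) applies with $c\equiv-1$ and $w+\zeta$ in place of $w$. The limit is then proportional to $(w+\zeta)^{-p}\mathfrak m$.

When $b=0$, the incumbent alone causes the linear regret.

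**Proposition 4.7.** *Replace Step 1 by $\xi_t=\min_{A_t}\mu_{f,t}$. Suppose Assumptions 3.1 and 4.2 hold, $\inf_{c<0}f=f^*$, and $\beta_t=o(t^{1/p})$. Then $R_T^+$ and all $V_{i,T}$ are $o(T)$.*

Parts (a) and (b) of Proposition 4.3 also cover this modified rule.

## 5 A WORKED EXAMPLE

Take $n=1$, the Matérn-$1/2$ kernel, noiseless observations, $f(x)=x$ and $c(x)=\frac12-x$. Then $p=4$. For any $\beta_t\uparrow\infty$ with $\beta_t=o(t^{1/4})$, the limiting density is $\frac37x^{-4}$ on $[\frac12,1]$, so

$$R_T^+/T\to1/7.$$

Uniform sampling of the feasible interval has slope $1/4$. The modified rule has slope zero.

## 6 CONCLUSION

With binding constraints, the EI–LCB rule becomes a weighted space-filling design with an explicit density. Our results concern the infinite-width variance, and we do not prove Assumption 4.2 for networks trained by one-pass gradient descent. For noisy observations with $\nu\le n/2$, we establish that assumption only under the Gaussian process prior.

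# Appendix

## A DETAILED THEORETICAL ANALYSIS

The proofs rest on two matching estimates from Section A.2. Bringing the standard deviation below $v$ on a cube $U$ takes at least about $\mathfrak m(U)v^{-p}$ queries there (Lemma A.2). A rule that nearly maximizes the variance within $U$ uses no more than this (Lemma A.4).

Playing variance against a log-determinant goes back to Kiefer and Wolfowitz [1960] and Wynn [1970]. The integrals in (2) are those of classical eigenvalue asymptotics [Widom, 1963].

Write $\bar\sigma_t=\max_{\mathcal D}\sigma_t$.

### A.1 PROOFS OF THE MAIN RESULTS

#### A.1.1 Proof of Theorem 3.2

Lemma A.3 with $U=\mathcal D$ gives the upper bound. For the lower bound, always query a maximizer of $\sigma_t$. Lemma A.2 gives $\bar\sigma_t^2\ge(1-o(1))(\mathfrak m(\mathcal D)/t)^{1-\theta}$. Substitute this into $\log\det(\mathbf I+\mathbf H_T)=\sum_{t<T}\log(1+\bar\sigma_t^2)$. ∎

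#### A.1.2 Proof of Theorem 4.4

**Step 1: the incumbent tends to the unconstrained minimum.** We adapt the density argument of Vazquez and Bect [2010].

Lemma A.3 gives $\sigma_t(x_{t+1})\to0$. By compactness, the distance from $x_{t+1}$ to the earlier queries tends to zero. The functions $\mu_{f,t}$ are equicontinuous, so $[\xi_t-\mu_{f,t}(x_{t+1})]^+\to0$. Since $\rho(u,v)\le u^++v$, we obtain $\mathrm{EI}_t(x_{t+1})\to0$.

Suppose $\lim_t\sigma_t(x)>0$ for some $x$. The predictions are bounded and $\beta_t\to\infty$, so $x$ is eventually admissible. Its EI stays bounded away from zero, which is a contradiction.

Dini's theorem now gives $\bar\sigma_t\to0$, so $\mu_{g,t}\to g$ uniformly. By Lemma A.2, every cube receives infinitely many queries. Hence $\xi_t\to\min f$, and $\mu_{f,t}-\xi_t\to w$ uniformly.

**Step 2: EI ranks points by $\sigma_t/w$.** The function $\rho$ increases in both arguments. Gaussian tail asymptotics give $\log\rho(-u,v)\sim-u^2/(2v^2)$ as $v\to0$, uniformly for $u$ in compact subsets of $(0,\infty)$. So for each fixed $\eta>0$, whenever $w(x_{t+1})\ge\eta$,

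$$\frac{\sigma_t(x_{t+1})}{w(x_{t+1})}\ge(1-o(1))\max_{y\in A_t}\frac{\sigma_t(y)}{\max\{w(y),\eta\}}.\tag{3}$$

Fix a cube $U_0\subset\{c<0\}$. Eventually $U_0\subset A_t$. In particular $A_t$ is nonempty, and

$$\beta_t\sigma_t(x_{t+1})\ge c(x_{t+1})-o(1).\tag{4}$$

Put $\ell_t=\max_{U_0}\sigma_t/w$, which decreases to zero. Applying Lemma A.2 to a fine subdivision of $U_0$ gives

$$N_t(U_0)\ge(1-o(1))\,\ell_t^{-p}\int_{U_0}w^{-p}d\mathfrak m.\tag{5}$$

Thus $\ell_t^{-p}=O(t)$.

**Step 3: proof of (i).** By (3) and (5), all late queries in $\{w\ge\eta\}$ satisfy $\sigma_t(x_{t+1})\ge t^{-1/p}/C_\eta$. Lemma A.4(a) then gives $\limsup_TN_T(U)/T\le C'_\eta\mathfrak m(U)$ for every cube $U$ in that set. Every weak limit point of $N_T/T$ is therefore absolutely continuous on $\{w>0\}$.

If (i) failed, some limit point would be supported on $\{c\le0,\ f\le f^*\}\subset\{f=f^*\}$. This is a null subset of $\{w>0\}$, a contradiction.

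**Step 4: an upper bound on the limit density.** Assume $b<\infty$. By (4), the argument of Step 3 also gives absolute continuity on $\{c>0\}$. The sets $\{w>0\}$ and $\{c>0\}$ cover $\mathcal D$. All limit points are therefore absolutely continuous, and give no mass to $Z=\{c=0\}\cup\{w=0\}$.

Define

$$v_t(x)=\max\{\ell_tw(x),\ c(x)/\beta_t\},$$

which is positive and decreases to zero. Take a subsequence on which $N_T/T\to\Pi'$ and $\ell_T^{-p}/T\to\Lambda$. Along it, $v_T^{-p}/T\to q_\Lambda$ locally uniformly off $Z$.

Fix $\varepsilon'>0$, and choose $\varepsilon\le\varepsilon'$ as in Lemma A.4(b). Let $U$ be a cube disjoint from $Z$ on which $w$ and $|c|$ each vary by a factor of at most $1+\varepsilon/2$. We claim that all late queries $x_{t+1}\in U$ satisfy

$$\sigma_t(x_{t+1})\ge(1-\varepsilon)\min_Uv_t\qquad\text{and}\qquad\sigma_t(x_{t+1})\ge(1-\varepsilon)\max_U\sigma_t.\tag{6}$$

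The first inequality follows from (3) and (4). Suppose the second fails, and let $y$ maximize $\sigma_t$ on $U$. If $c<0$ on $U$, then $y$ is admissible. If $c>0$ on $U$, then (4) gives

$$\beta_t\sigma_t(y)\ge\frac{c(x_{t+1})-o(1)}{1-\varepsilon}.$$

The right side exceeds $c(y)$ by a fixed positive amount, so $y$ is again admissible. In either case (3) is contradicted. This proves (6).

Lemma A.4(b) now gives

$$\Pi'(U)\le(1+\varepsilon')(1-\varepsilon)^{-p}\,\mathfrak m(U)\max_Uq_\Lambda.$$

Apply Lebesgue differentiation and let $\varepsilon'\to0$. We obtain

$$\Pi'\le q_\Lambda\mathfrak m.\tag{7}$$

**Step 5: proof of (ii).** Since $\max\{w,c\}$ is bounded away from zero, $\Psi(\Lambda)=\int q_\Lambda d\mathfrak m$ is finite and continuous. It increases strictly from $0$ to $\infty$, so $\Lambda^*$ is well defined.

First consider the infinite set of times $\mathcal T=\{t:x_{t+1}\in U_0\}$. At these times, $\sigma_t\le(1+o(1))v_t$ locally uniformly off $Z$. At admissible points this follows from (3). At inadmissible points it follows from $\beta_t\sigma_t\le c+o(1)$.

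For subsequences in $\mathcal T$, Lemma A.2 and Lebesgue differentiation therefore give the reverse of (7). Hence $\Psi(\Lambda)=1$, and $N_t/t\to\Pi$ along $\mathcal T$.

For general $T$, let $t$ be the last element of $\mathcal T$ below $T$. Then

$$N_T(U_0)=N_t(U_0)+1\le(\Pi(U_0)+o(1))T.$$

Comparing with (5) gives $\limsup_T\ell_T^{-p}/T\le\Lambda^*$. By (7), every limit point satisfies $\Pi'\le\Pi$. Both are probability measures, so they are equal. The regret formula follows by integration, and its value is positive because $\{f=f^*\}$ is null.

**Step 6: proof of (iii).** Suppose that, for some $\delta>0$ and infinitely many $T$, at least $\delta T$ of the first $T$ queries have $w\ge\delta$. By Lemma A.3, one such query $x_{t+1}$, with $t\ge\delta T/3$, has $\sigma_t(x_{t+1})\le C_\delta T^{-1/p}$.

Fix a small $\eta<\delta$. Hölder continuity provides a cube $U\subset\{w\le\eta\}$ with $\mathfrak m(U)\ge\eta^{n/\alpha}/C$. By (3), its admissible points have $\sigma_t\le C'_\delta\eta T^{-1/p}$. Its other points have $\sigma_t\le C/\beta_t=o(T^{-1/p})$.

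For large $T$, Lemma A.2 yields

$$T\ge N_t(U)\ge\eta^{n/\alpha-p}\,T/C''_\delta.$$

Since $n/\alpha<p$, this is impossible for small $\eta$. ∎

#### A.1.3 Proof of Proposition 4.3

**(a)** This is the martingale argument of Bect et al. [2019]. By Lemma A.1(a), Sobolev embedding and Kolmogorov's criterion, the paths are Hölder of every order below $\min\{\nu,1\}$.

The prediction $\mu_{g,t}$ is the conditional expectation of $g$ given the history, so it converges almost surely in $C(\mathcal D)$. Given the entire history, $g(x)$ has variance $\lim_t\sigma_t^2(x)$. On the event $\bar\sigma_t\to0$, the limit therefore equals $g$ on a countable dense set, and hence everywhere.

The Gaussian variables $c_i(x)$ and $f(x)-f(y)$, for $x\ne y$, are nondegenerate. By Fubini's theorem, $\{c=0\}$ and $\{(x,y):f(x)=f(y)\}$ are almost surely null. This gives the volume conditions.

**(b)** Let $S_t$ be the operator of the quadratic form $E_t$ on $\mathcal H$. Then $g-\mu_{g,t}=S_t^{-1}g$. The positive operators $S_t^{-1}$ decrease, so they converge strongly, and the predictions converge uniformly. Also $|g-\mu_{g,t}|\le\|g\|_{\mathcal H}\sigma_t$ by (1).

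**(c)** Here $\beta_t\asymp t^{\theta/2}$ and $\theta/2<1/p$. Put $\Delta=f^*-\min f$. Choose $0<\eta<\min\{1,\Delta/8\}$ so that $c\le2\eta$ implies $w\ge\Delta/2$. Set $C_1=1+\max|c|$. Choose $C_0$ so that $C_1/\beta_j\le C_0t^{-\theta/2}$ whenever $j\ge t/2$.

Work on the event of Lemma A.5 with $\varepsilon=\eta/C_0$. For large $t_0$, we show by induction that

$$\bar\sigma_t\le C_0t^{-\theta/2}\qquad(t\ge t_0).\tag{8}$$

Lemma A.3 gives $\bar\sigma_{t_0}\le Ct_0^{-1/p}$, so (8) holds for $t\le4t_0$. By Lemma A.2, some initial query has $w\le\eta$.

Let $t>4t_0$. Lemma A.3 supplies $j\in[t/2,t)$ with $\sigma_j(x_{j+1})\le Ct^{-1/p}$. By the induction hypothesis and Lemma A.5, all prediction errors at time $j$ are at most $\eta$.

Suppose some $y$ has $\sigma_j(y)>C_1/\beta_j$. Then $y$ is admissible and $\mathrm{EI}_j(y)\ge e^{-Ct^\theta}$. The chosen point satisfies $c(x_{j+1})\le\eta+\beta_j\sigma_j(x_{j+1})\le2\eta$, so

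$$\mu_{f,j}(x_{j+1})-\xi_j\ge\Delta/2-3\eta\ge\Delta/8.$$

Consequently $\mathrm{EI}_j(x_{j+1})\le e^{-t^{1-\theta}/C}$. Since $1-\theta>\theta$, this contradicts maximality for large $t_0$. Hence $\bar\sigma_t\le\bar\sigma_j\le C_1/\beta_j$, proving (8).

Finally, apply Lemma A.5 with arbitrarily small $\varepsilon$ and failure probability. The errors tend to zero uniformly, almost surely on the event (8). ∎

#### A.1.4 Proof of Proposition 4.7

The proof that $\bar\sigma_t\to0$ in Step 1 still applies, because now $\xi_t\le\mu_{f,t}(x_{t+1})$ whenever $A_t\ne\emptyset$. The predictions are thus uniformly consistent. Each point with $c<0$ is eventually admissible, so $\limsup_t\xi_t\le f^*$.

Following Wang and de Freitas [2014], compare with the point attaining the incumbent. Taking $u\equiv1$ in (1) gives $\sigma_t\ge t^{-1/2}/C$. Hence $\mathrm{EI}_t(x_{t+1})\ge t^{-1/2}/C$.

Fix $\varepsilon>0$. A late query with $f\ge f^*+\varepsilon$ must then have $\sigma_t(x_{t+1})\ge\varepsilon/(C\sqrt{\log t})$. A late query with $c\ge\varepsilon$ has $\sigma_t(x_{t+1})\ge\varepsilon/(2\beta_t)$. By Lemma A.3, there are $O(\log^{p/2}T+\beta_T^p)=o(T)$ queries of these two types. Let $\varepsilon\to0$. ∎

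### A.2 TECHNICAL LEMMAS

We use the following facts about classical pseudodifferential operators [Taylor, 2011, Chapter 7]. All supports lie in fixed compact sets.

- An operator of order $r$ maps $H^u$ boundedly into $H^{u-r}$ locally. Its commutator with a smooth function has order $r-1$.
- The elliptic operator $\mathcal K$ has a properly supported parametrix $P$ with principal symbol $1/a$. That is, $\mathcal KP=I+S$, where $S$ has a smooth kernel.
- (Gårding's inequality.) If a symmetric operator $Q$ of order $-2s$ has positive principal symbol near a compact set, then $\langle Qz,z\rangle\ge-C\|z\|_{H^{-s-1/2}}^2$ for all $z\in H^{-s}$ supported on that set.

**Lemma A.1.** *(a) We have $\mathcal H=H^s(\mathcal D)$, with equivalent norms. If $M$ is multiplication by a smooth function $\chi$, then $M-M^*$ is compact on $\mathcal H$.*

*(b) For $\psi\in C_c^\infty(\mathbb R^n)$, uniformly in $x\in\mathcal D$ as $h\to0$,*

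$$h^{2\nu}\|\psi((\cdot-x)/h)\|_{\mathcal H}^2\le I_x(\psi)+o(1),\qquad I_x(\psi)=(2\pi)^{-n}\int\frac{|\hat\psi(\omega)|^2}{a(x,\omega)}d\omega.$$

*Proof.* For smooth $u$ supported near $\mathcal D$, write $u=\mathcal KPu-Su$. Then

$$\|\mathcal KPu\|_{\mathcal H}^2\le\langle\mathcal KPu,Pu\rangle=\langle u,Pu\rangle+O(\|u\|_{L^1}^2).$$

Smooth functions belong to $\mathcal H$, so the closed graph theorem gives $\|Su\|_{\mathcal H}\le C\|u\|_{L^1}$. For $u=\psi((\cdot-x)/h)$, rescaling and dominated convergence give $h^{2\nu}\langle u,Pu\rangle\to I_x(\psi)$ uniformly. This proves (b).

The same estimates give $\|u\|_{\mathcal H}\le C\|u\|_{H^s}$. For finitely supported measures $z$ on $\mathcal D$, we also have $\|\mathcal Kz\|_{\mathcal H}^2=\langle\mathcal Kz,z\rangle\le C\|z\|_{H^{-s}}^2$. Duality yields $\|\mathcal Kz\|_{\mathcal H}\asymp\|z\|_{H^{-s}}$ and $\mathcal H=H^s(\mathcal D)$. Finally,

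$$|\langle(M-M^*)\mathcal Kz,\mathcal Kz'\rangle_{\mathcal H}|=|\langle[\chi,\mathcal K]z,z'\rangle|\le C\|z\|_{H^{-s-1}}\|z'\|_{H^{-s}}.$$

Rellich's theorem gives compactness. ∎

The next lemma counts the queries needed to reach a given accuracy, whatever is observed outside the cube.

**Lemma A.2.** *Fix a cube $U$ and $\varepsilon\in(0,1)$. For all sufficiently small $v$, every design with $\sigma\le v$ on $U$ has at least $(1-\varepsilon)\mathfrak m(U)v^{-p}$ points in the interior of $U$. Consequently, for large $j$, a design with at most $j$ points in $U$ satisfies*

$$\max_U\sigma^2\ge(1-\varepsilon)(\mathfrak m(U)/j)^{1-\theta}.$$

*Proof.* Fix $x$ and put $r=\kappa(x)^{p/2}$. Define $\psi\in H^s$ by $\hat\psi=a(x,\cdot)/(1+ra(x,\cdot))$. By (2),

$$\psi(0)=1,\qquad I_x(\psi)+r\|\psi\|_2^2=1.$$

Approximating in $H^s$ and normalizing, we obtain a real $\psi\in C_c^\infty$ with $\psi(0)=1$ and

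$$1-I_x(\psi)>(1-\varepsilon/2)\,\kappa(x)^{p/2}\|\psi\|_2^2.\tag{9}$$

This inequality persists near $x$. Subdivide $U$ so that on each subcube $Q$ a single $\psi$ satisfies (9).

Set $h=v^{1/\nu}$. For $x\in Q$, use $\psi((\cdot-x)/h)$ in (1). Lemma A.1(b) gives

$$1-I_x(\psi)-o(1)\le v^2\sum_j\psi((x_j-x)/h)^2.$$

Integrate over those $x$ whose bump is supported in the interior of $Q$. They fill $Q$ up to volume $o(1)$. For small $v$, the left integral is at least $(1-\varepsilon)\mathfrak m(Q)\|\psi\|_2^2$. The right integral is at most $v^2h^n\|\psi\|_2^2$ times the number of design points in the interior of $Q$. Since $v^2h^n=v^p$, summing over $Q$ proves the first claim. The second follows from $2/p=1-\theta$. ∎

The information bound has a matching constant.

**Lemma A.3.** *Fix a cube $U$ and $\varepsilon>0$. For large $J$, the Gram matrix $\mathbf H$ of any $J$ points in $U$ satisfies*

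$$\log\det(\mathbf I+\mathbf H)\le(1+\varepsilon)\,\theta^{-1}\mathfrak m(U)^{1-\theta}J^\theta.$$

*The same bound holds for the sum of $\log(1+\sigma_t^2(x_{t+1}))$ over any $J$ queries in $U$. For $0<v\le1$, at most $Cv^{-p}$ queries of any run have $\sigma_t(x_{t+1})\ge v$.*

*Proof.* Fix $\eta>0$. Take a subcube $Q$ with center $x_0$, small enough that near $Q$ we have $(1-\eta)a(x_0,\cdot)<a(x,\cdot)<(1+\eta)a(x_0,\cdot)$.

Embed $Q$ in a slightly larger flat torus, of volume $W=(1+\eta)|Q|$. Let $\omega$ range over its frequencies. By Poisson summation, the periodic kernel

$$W^{-1}\sum_{\omega\ne0}a(x_0,\omega)e^{i\omega\cdot(x-y)}$$

defines near $Q$ a classical operator with principal symbol $a(x_0,\cdot)$. Apply Gårding's inequality to $1+\eta$ times this operator minus $\mathcal K$. Point masses are allowed because $s>n/2$. For $J_Q$ points in $Q$ and $e_\omega=(e^{i\omega\cdot x_j})_j$, we obtain

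$$\mathbf H_Q\preceq\sum_\omega\lambda_\omega e_\omega e_\omega^*,\qquad\lambda_\omega=\frac{1+\eta}Wa(x_0,\omega)\mathbf 1_{\omega\ne0}+C_Q(1+|\omega|)^{-2s-1}.$$

The map $A\mapsto\log\det(\mathbf I+A)$ is monotone and subadditive on positive semidefinite matrices. Comparing the resulting lattice sum with the integral in (2) gives

$$\log\det(\mathbf I+\mathbf H_Q)\le\sum_\omega\log(1+J_Q\lambda_\omega)\sim\theta^{-1}\kappa(x_0)W^{1-\theta}\big((1+\eta)J_Q\big)^\theta.$$

For all $J_Q$, the left side is thus at most $(1+C\eta)\theta^{-1}\mathfrak m(Q)^{1-\theta}J_Q^\theta+C'_Q$.

Subdivide $U$ into such cubes. Fischer's inequality bounds the full log-determinant by the sum over the blocks. Hölder's inequality gives $\sum_Q\mathfrak m(Q)^{1-\theta}J_Q^\theta\le\mathfrak m(U)^{1-\theta}J^\theta$. Taking $\eta$ small proves the first claim.

Discarding the other queries can only increase the variances, so the second claim follows from the chain rule for determinants. With $U=\mathcal D$, any $J$ queries having $\sigma_t(x_{t+1})\ge v$ satisfy $Jv^2/2\le CJ^\theta$. This is the third claim. ∎

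Together, these bounds show that a locally greedy rule wastes almost no queries.

**Lemma A.4.** *Suppose $\bar\sigma_t\to0$ and $0<v_t\downarrow0$. Let $U$ be a cube in which all but finitely many queries satisfy $\sigma_t(x_{t+1})\ge v_t$.*

*(a) For large $T$, we have $N_T(U)\le C_\theta\,\mathfrak m(U)v_T^{-p}$.*

*(b) Given $\varepsilon'>0$, let $\varepsilon$ be sufficiently small in terms of $\varepsilon'$ and $\theta$. If all but finitely many queries in $U$ also satisfy $\sigma_t(x_{t+1})\ge(1-\varepsilon)\max_U\sigma_t$, then $C_\theta$ can be replaced by $1+\varepsilon'$.*

*Proof.* Put $J=N_T(U)$ and $J_*=\mathfrak m(U)v_T^{-p}$. Both tend to infinity, the first by Lemma A.2. Apart from a fixed number of exceptions, the $J$ queries have variance at least $v_T^2=(\mathfrak m(U)/J_*)^{1-\theta}$. Lemma A.3 gives $JJ_*^{\theta-1}\le2\theta^{-1}J^\theta$ for large $T$. This proves (a).

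For (b), we may assume $r=J_*/J<1$. By Lemma A.2 and the two hypotheses, for large $j\le J$ the $j$th query in $U$ has variance at least

$$(1-\varepsilon)^3\,\mathfrak m(U)^{1-\theta}\min\{j,J_*\}^{\theta-1}.$$

For small $y$, we have $\log(1+y)\ge(1-\varepsilon)y$. Summing and applying Lemma A.3 gives

$$(1-\varepsilon)^4\int_0^J\min\{y,J_*\}^{\theta-1}dy\le(1+\varepsilon)\theta^{-1}J^\theta+O(1).$$

Evaluating the integral,

$$r^\theta+\theta r^{\theta-1}(1-r)\le\frac{1+\varepsilon}{(1-\varepsilon)^4}+o(1).$$

The left side is strictly decreasing on $(0,1]$ and equals $1$ at $r=1$. For small $\varepsilon$ and large $T$, it follows that $r\ge1/(1+\varepsilon')$. ∎

The last lemma improves the usual confidence width once the variance is uniformly small.

**Lemma A.5.** *Let $f,c_1,\dots,c_K\in\mathcal H$, with conditionally $R$-sub-Gaussian noise. For all $\varepsilon,\delta>0$, there are $t_1$ and $v_1>0$ with the following property. Under any adaptive design, with probability at least $1-\delta$,*

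$$|\mu_{g,t}-g|\le\varepsilon\,t^{\theta/2}\sigma_t\quad\text{on }\mathcal D$$

*for each of these functions $g$, and all $t\ge t_1$ with $\bar\sigma_t\le v_1$.*

*Proof.* Let $\epsilon_j$ be the noise in the observations of $g$. The self-normalized inequality [Abbasi-Yadkori, 2012, Chapter 3] states that, with probability at least $1-\delta'$, for all $t$ and $u\in\mathcal H$,

$$\Big|\sum_{j\le t}\epsilon_ju(x_j)\Big|^2\le R^2\big(\log\det(\mathbf I+\mathbf H_t)+2\log(1/\delta')\big)E_t(u).\tag{10}$$

Cover $\mathcal D$ by finitely many sets $\{\chi=1\}$. Here each $\chi$ is smooth, takes values in $[0,1]$, and vanishes on $\mathcal D$ outside a small cube $U$. Apply (10) to all queries. For each $\chi$, apply it also to the queries in $U$, with noise $\chi(x_j)\epsilon_j$. Take a union bound over these applications and the $K+1$ functions.

Let $e=\mu_{g,t}-g$, and let $E_t(\cdot,\cdot)$ be the bilinear form of $E_t$. The normal equations give

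$$E_t(e,u)=\sum_{j\le t}\epsilon_ju(x_j)-\langle g,u\rangle_{\mathcal H}.$$

Taking $u=e$ and using Lemma A.3 gives $E_t(e)^{1/2}\le Ct^{\theta/2}$ for large $t$. With $M$ denoting multiplication by $\chi$,

$$E_t(\chi e)=E_t(e,\chi^2e)+\langle(M-M^*)e,\chi e\rangle_{\mathcal H}.$$

Use the normal equations with $u=\chi^2e$, followed by the local form of (10). This gives

$$E_t(\chi e)^{1/2}\le C\,\mathfrak m(U)^{(1-\theta)/2}t^{\theta/2}+O(1)+\|(M-M^*)e\|_{\mathcal H},\tag{11}$$

where $C$ does not depend on the cover.

The operator $M-M^*$ is compact, and a bounded sequence in $\mathcal H$ that tends to zero uniformly is weakly null. Therefore, for every $\eta>0$,

$$\|(M-M^*)e\|_{\mathcal H}\le\eta\|e\|_{\mathcal H}+C_\eta\|e\|_\infty\le(\eta+C_\eta\bar\sigma_t)E_t(e)^{1/2}.$$

Choose the cubes small, then $\eta$ small, then $v_1$ small and $t_1$ large. The right side of (11) is then at most $\varepsilon t^{\theta/2}$. Wherever $\chi(x)=1$, formula (1) gives $|e(x)|\le\sigma_t(x)E_t(\chi e)^{1/2}$. ∎
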